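# Cyclic Constraint Projection Methods with a Single Shuffle for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider variational inequalities in $\Re^n$ whose constraint set is the intersection of $m$ closed convex sets, whose mapping is the average of $m$ monotone Lipschitz mappings, and which have Lagrange multipliers. For finite sum problems, independent sampling is known to save a factor $\sqrt m$ over the worst cyclic order. We show that nearly the same saving is possible when the components are shuffled once and then visited in that order forever. Our methods succeed with probability $1-\delta$ and lose only a subpolynomial factor $\exp\big(O\big(\sqrt{\log(mnK/\delta)}\,\big)\big)$, where $K$ is the deterministic bound on the number of cycles. The result covers monotone and strongly monotone variational inequalities, and convex feasibility under linear regularity. It also covers convex finite sums that are smooth, or Lipschitz with proximal steps available, where it matches the lower bounds for all randomized algorithms up to a factor of the same form. For linear-span methods, we show that the loss from never reshuffling cannot be reduced to a constant.

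**Key words:** cyclic projection, variational inequalities, single shuffle, sampling without replacement, variance reduction, oracle complexity.

## 1 Introduction

We study the variational inequality (VI) of finding $x^*\in X$ such that

$$F(x^*)'(x-x^*)\ge 0,\qquad \forall\, x\in X, \tag{1}$$

where

$$X=\bigcap_{j=1}^m X_j,\qquad F=\frac1m\sum_{j=1}^m f_j .$$

Each $X_j\subset\Re^n$ is closed and convex, and $\Pi_j$ denotes the projection onto it. The number $m$ is large, so an algorithm works with one component $(f_j,X_j)$ at a time. Special cases include a single mapping with many constraints ($f_j=F$), unconstrained finite sums ($X_j=\Re^n$), and convex feasibility ($f_j=0$).

Wang and Bertsekas [WaB15], building on work of Nedić [Ned11], proposed an incremental method whose simplest form is

$$x_{k+1}=\Pi_{j_k}\big[x_k-\alpha_k f_{j_k}(x_k)\big]. \tag{2}$$

For strongly monotone $F$ and a constant stepsize $\alpha$, they bounded the squared error by $O(m\alpha)$ for random indexes $j_k$ and by $O(m^3\alpha)$ for cyclic indexes. In their experiments, drawing a new permutation for every cycle worked about as well as independent sampling.

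This raises the question of whether the advantage of randomization requires new randomness in the order as the algorithm runs. Suppose that the components are permuted at random once, and that every cycle uses this same order. This is the natural regime when data are read sequentially from storage. For iteration (2), one shuffle need not help: Sun and Ye [SuY21] give hyperplanes on which cyclic projection is slower than random projection by a factor of order $m^2$, and their Gram matrix is invariant under permutations. We ask what the best algorithm can do with this access pattern.

The two natural benchmarks are far apart. For convex finite sums, Woodworth and Srebro [WoS16] showed that when optimal deterministic methods need the work of $K$ cycles, optimal randomized methods need that of about $1+K/\sqrt m$ cycles. Independent sampling gives a corresponding saving for VIs and saddle point problems [PaB16], [CER18], [AlM22], [Zho26].

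We prove that a single shuffle nearly attains the randomized benchmark. For a failure probability $\delta\in(0,1)$, let

$$\omega_K=\exp\Big(C\sqrt{\log\big(2mn(1+K)/\delta\big)}\Big), \tag{3}$$

where $C$ is an absolute constant. For each problem below, we reach accuracy $\epsilon$ with probability at least $1-\delta$ in at most

$$\omega_K\Big(H+\frac{K}{\sqrt m}\Big) \tag{4}$$

cycles, all in the same order.

| Problem | $H$ | $K$ | Result |
|---|---|---|---|
| Monotone VI | $1$ | $(LR^2+\Lambda R)/\epsilon$ | Prop. 3 |
| Strongly monotone VI | $\lceil\log_2(R/\epsilon)\rceil$ | $(HL+\Lambda/\epsilon)/\sigma$ | Prop. 4 |
| Smooth convex sum | $1$ | $\sqrt{LR^2/\epsilon}$ | Prop. 5(a) |
| Smooth convex sum with quadratic growth | $\lceil\log_2(1/\epsilon)\rceil$ | $H\sqrt{L/\sigma}$ | Prop. 5(b) |
| Linearly regular convex feasibility | $\lceil\log_2(1/\epsilon)\rceil$ | $H/\sqrt c$ | Prop. 5(c) |
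| $G$-Lipschitz convex sum, proximal steps | $1$ | $GR/\epsilon$ | Prop. 5(d) |

Here $L$ is a Lipschitz constant of the component mappings, $\sigma$ is the modulus of strong monotonicity or growth, and $c$ is the linear regularity constant. The scalars $R$ and $\Lambda$ bound the initial distance to a solution and the root mean square of its multipliers. If $n$, $K$ and $1/\delta$ are polynomial in $m$, then $\omega_K=m^{o(1)}$.

The difficulty is that after one cycle the iterate may depend on the whole permutation, so no later index is random given the past. We deal with this in two steps.

- We solve a well-conditioned finite sum equation to very high accuracy by a *recursive cross-fitting* form of variance reduction. Two estimates are computed from disjoint parts of the permutation. In the sum that anchors the next stage, each component is evaluated at an estimate whose sample did not contain it.
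- We round the result to a randomly shifted grid. With high probability the rounded point equals the rounded exact solution, which does not depend on the permutation. The same order can then be used for the next equation.

Proximal methods reduce each problem in the table to a sequence of such equations.

The closest earlier works are the following. Shamir [Sha16] analyzed the variance reduced method of Johnson and Zhang [JoZ13] with a single shuffle, using disjoint parts of the permutation in successive stages. That result concerns regularized least squares with condition number below $m$, and its proof uses matrix concentration. Jin, Karmarkar, Sidford and Wang [JKS25] showed that one list of independent samples can be reused across the subproblems of a proximal method. A list of independent indexes much longer than $\sqrt m$ contains repetitions, so it cannot be read from one pass through a permutation. Our first step lets us use lists of length $m^{1-o(1)}$, with nonlinear components.

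Variance reduction in a fixed order is also studied in [PaR20], [HYM21], [MSR23], and subgradient methods with a single shuffle in [KLM22], [LiZ25]. As far as we know, these analyses do not give the $\sqrt m$ saving over optimal deterministic methods. The recent comparison of reshuffling with independent sampling in [Liu26] uses a new permutation in each cycle.

Several of our tools are borrowed. Cross-fitting comes from semiparametric statistics [Sch86], [CCD18]. Reuse of randomness through random rounding is due to Saks and Zhou [SaZ99]; see also [HoK18]. The outer iterations are those of Rockafellar [Roc76] and of Monteiro and Svaiter [MoS13], and the use of proximal outer loops around variance reduction follows [FGK15], [LMH15]. The new elements are the recursive cross-fitting iteration and the resulting bounds for a fixed permutation.

These are complexity results, and the constants are large. The algorithms differ from (2) and use the constants in the table as inputs. We require each $f_j$ to be monotone, whereas [WaB15] imposes monotonicity only on $F$. Our VI methods also store one multiplier vector per constraint.

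Section 2 contains the assumptions and three elementary lemmas. Section 3 treats well-conditioned equations, and Section 4 derives the bounds (4). Section 5 gives lower bounds.

We use a prime for transposition and $\|\cdot\|$ for the Euclidean norm. For a set $A$ of indexes, $A^c$ is its complement in $\{1,\dots,m\}$ and $\operatorname{avg}_A a_j=|A|^{-1}\sum_{j\in A}a_j$. Without a subscript, $\operatorname{avg}$ runs over all indexes. A *list* is an ordered tuple of distinct indexes. For a random vector $a$, we write $\|a\|_{L^2}=(\mathbf E\|a\|^2)^{1/2}$. All constants in $O(\cdot)$ are absolute.

## 2 Assumptions and Preliminaries

We begin with the rule for accessing the components.

**Assumption 1** *A permutation $\pi$ of $\{1,\dots,m\}$ is drawn once, uniformly and independently of the problem data. Every cycle visits the components in the order $\pi(1),\dots,\pi(m)$. During a visit to $j$, the algorithm may evaluate $f_j$ and $\Pi_j$ at no more than three points. It has no other access to the components.*

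Thus a cycle costs $O(m)$ evaluations. We assume exact arithmetic. The algorithm may use auxiliary random numbers independent of $\pi$, but these never change the order of the visits.

The next two assumptions are used for the VI (1).

**Assumption 2** *Each $f_j:\Re^n\mapsto\Re^n$ is monotone and Lipschitz continuous with constant $L>0$.*

**Assumption 3** *We are given $x_0\in\Re^n$, $R>0$ and $\Lambda\ge0$ for which there exist a solution $x^*$ and vectors $\mu_j^*$, normal to $X_j$ at $x^*$, such that*

$$F(x^*)+\operatorname{avg}\mu_j^*=0,\qquad \operatorname{avg}\|\mu_j^*\|^2\le\Lambda^2,\qquad \|x_0-x^*\|\le R .$$

Let $\mathrm d(x)$ be the distance from $x$ to $X$, and let

$$D(x)=\big(\operatorname{avg}\|x-\Pi_jx\|^2\big)^{1/2}.$$

We call the sets *linearly regular* with constant $c\in(0,1]$ if $X$ is nonempty and

$$D^2(x)\ge c\,\mathrm d^2(x),\qquad\forall\,x\in\Re^n. \tag{5}$$

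The condition $\mathrm d^2(x)\le\eta\max_j\|x-\Pi_jx\|^2$ of [WaB15] implies (5) with $c=1/(m\eta)$. Linear regularity supplies the multipliers in Assumption 3.

**Lemma 1** *If (5) holds and $x^*$ solves (1), then multipliers as in Assumption 3 exist with $\Lambda=\|F(x^*)\|/\sqrt c$.*

*Proof.* For $x\in\Re^n$ and $y_j\in X_j$, Eqs. (1) and (5) give

$$F(x^*)'(x-x^*)\ge-\|F(x^*)\|\,\mathrm d(x)\ge-\Lambda\big(\operatorname{avg}\|x-y_j\|^2\big)^{1/2}.$$

Hence $(x^*,\dots,x^*)$ minimizes the real-valued convex function $F(x^*)'x+\Lambda(\operatorname{avg}\|x-y_j\|^2)^{1/2}$ over $\Re^n\times X_1\times\cdots\times X_m$. At this point, the subgradients of the second term are the linear functions $\operatorname{avg}\mu_j'(x-y_j)$ with $\operatorname{avg}\|\mu_j\|^2\le\Lambda^2$. The optimality conditions in $x$ and in the $y_j$ give the result. ■

The next lemma is the standard variance bound for sampling without replacement.

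**Lemma 2** *Let $a_j$, $j\in A$, be fixed vectors, and let $S$ be a uniformly distributed subset of $A$ of given size $s\ge1$. Then*

$$\mathbf E\|\operatorname{avg}_Sa_j-\operatorname{avg}_Aa_j\|^2\le\frac1s\operatorname{avg}_A\|a_j\|^2 .$$

*Proof.* Centering the $a_j$ leaves the left side unchanged and does not increase the right side. For centered vectors, $\sum_{i\ne j}a_i'a_j=-\sum_j\|a_j\|^2\le0$. So the cross terms in the expansion of the square have nonpositive expectation. ■

For $h>0$ and $\xi\in[0,1]^n$, define the rounding map

$$Q_{h,\xi}(z)=h\big(\lfloor z/h+\xi\rfloor-\xi\big),$$

where the floor is taken in each coordinate.

**Lemma 3** *We have $\|Q_{h,\xi}(z)-z\|\le h\sqrt n$. If $\xi$ is uniformly distributed, then for fixed $y,z$,*

$$\mathbf P\big(Q_{h,\xi}(y)\ne Q_{h,\xi}(z)\big)\le\sqrt n\,\|y-z\|/h .$$

*Proof.* Rounding changes each coordinate by at most $h$. The $i$th coordinates are rounded differently with probability at most $|y_i-z_i|/h$. Add over $i$ and apply the Cauchy–Schwarz inequality. ■

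## 3 Solution of Well-Conditioned Equations in a Fixed Order

We call a family of mappings $g_1,\dots,g_m:\Re^n\mapsto\Re^n$ *$\ell$-conditioned*, where $\ell\ge1$, if for all $j,y,z$,

$$\big(g_j(y)-g_j(z)\big)'(y-z)\ \ge\ \max\Big\{\|y-z\|^2,\ \frac1\ell\|g_j(y)-g_j(z)\|^2\Big\}. \tag{6}$$

The average $g=\operatorname{avg}g_j$ satisfies the same inequality. It is therefore strongly monotone and $\ell$-Lipschitz, and has a unique zero $z^*$, with

$$\|z-z^*\|\le\|g(z)\|\le\ell\|z-z^*\|. \tag{7}$$

In this section, a visit to $j$ allows three evaluations of $g_j$. Our aim is to compute $z^*$ in few cycles even when $\ell$ is nearly as large as $m$.

### 3.1 Recursive Cross-Fitting

Ordinary variance reduction takes an estimate $\tilde z$ and moves along the directions $g_j(p)-g_j(\tilde z)+g(\tilde z)$. Suppose that $\tilde z$ was computed from the indexes in a list $V$, and that $j$ is now drawn from outside $V$. Then the terms $g_i(\tilde z)$, $i\in V$, enter $g(\tilde z)$ but are not represented in the new sample. Since $\tilde z$ depends on $V$, they need not resemble the other terms. We avoid this bias by evaluating these components at a second estimate.

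Fix a starting point $z_0$ and an integer $r\ge1$, and set

$$\beta=\frac{2^{-r}}{32\ell},\qquad t=\lceil64\cdot4^r\ell\rceil,\qquad m_i=(2^i-1)t .$$

For $i=0,\dots,r$ and a list $U$ of length $m_i$, we define an estimate $Z_i(U)$ recursively. Let $Z_0(\emptyset)=z_0$. Given a list $U$ of length $m_{i+1}=2m_i+t$, write it as

$$U=(V,W,j_1,\dots,j_t),\qquad |V|=|W|=m_i,$$

and let $q=m_i/m$. Then proceed as follows.

1. Compute $z^V=Z_i(V)$ and $z^W=Z_i(W)$.

2. Compute
$$\hat g=\frac1m\Big(\sum_{j\notin V}g_j(z^V)+\sum_{j\in V}g_j(z^W)\Big). \tag{8}$$

3. Starting from $p_1=z^V$, compute for $k=1,\dots,t$,
$$p_{k+1}=p_k-\beta\Big(g_{j_k}(p_k)-(1-q)g_{j_k}(z^V)-q\,g_{j_k}(z^W)+\hat g\Big). \tag{9}$$

4. Return $Z_{i+1}(U)=p_\tau$, where $\tau$ is uniform on $\{1,\dots,t\}$ and independent of everything else.

The estimate $Z_i(U)$ uses all $m$ components through the sums (8). However, it does not depend on the order of the indexes outside $U$.

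**Proposition 1 (Error Bound for Recursive Cross-Fitting)** *Let Assumption 1 hold. Let the $\ell$-conditioned family and $z_0$ be fixed independently of $\pi$, and assume that*

$$m\ge130\cdot8^r\ell. \tag{10}$$

*Then $Z=Z_r(\pi(1),\dots,\pi(m_r))$ can be computed in fewer than $2^{r+1}$ cycles with $O(r)$ stored vectors, and*

$$\mathbf E\|Z-z^*\|^2\le\ell\,2^{-r^2}\|z_0-z^*\|^2 .$$

*Proof.* By (10), $m_r\le65\cdot8^r\ell\le m/2$. Every list in the recursion occupies consecutive positions of $\pi$, so steps 2 and 3 take one cycle each. They are executed $2^r-1$ times. If $\tau$ is drawn before step 3, each level of the recursion stores $O(1)$ vectors.

We measure the error of an estimate on a component outside its list. Let

$$\phi_j(z)=\big(g_j(z)-g_j(z^*)\big)'(z-z^*),\qquad \Phi_i=\mathbf E\big[\phi_J(Z_i(U))\big],$$

where $(U,J)$ is a uniformly distributed list of length $m_i+1$. By (6),

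$$\mathbf E\|Z_i(U)-z^*\|^2\le\Phi_i,\qquad \Phi_0\le\ell\|z_0-z^*\|^2 .$$

It thus suffices to prove that $\Phi_{i+1}\le2^{-r}\Phi_i$ for $i<r$.

Let $(V,W,j_1,\dots,j_t,J)$ be a uniformly distributed list. The point $p_k$ is determined by $V,W,j_1,\dots,j_{k-1}$ and the auxiliary random numbers used in step 1. Denote this collection by $\mathcal F_k$. Given $\mathcal F_k$, both $j_k$ and $J$ are uniform on the set $A_k$ of indexes outside $V,W,j_1,\dots,j_{k-1}$. Therefore

$$\Phi_{i+1}=\frac1t\sum_{k=1}^t\mathbf E\big[\phi_{j_k}(p_k)\big]. \tag{11}$$

Define

$$\Delta_j^V=g_j(z^V)-g_j(z^*),\qquad\Delta_j^W=g_j(z^W)-g_j(z^*),\qquad v=\sqrt{\ell\Phi_i}.$$

Each of $V$ and $W$ is a uniformly distributed list, so (6) gives

$$\mathbf E\big[\operatorname{avg}_{V^c}\|\Delta_j^V\|^2\big]\le v^2,\qquad \mathbf E\big[\operatorname{avg}_{W^c}\|\Delta_j^W\|^2\big]\le v^2. \tag{12}$$

Since $\sum_jg_j(z^*)=0$, the direction in (9) equals $d_k+a_k$, where $d_k=g_{j_k}(p_k)-g_{j_k}(z^*)$ and

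$$a_k=(1-q)\big(\operatorname{avg}_{V^c}\Delta_j^V-\Delta_{j_k}^V\big)+q\big(\operatorname{avg}_V\Delta_j^W-\Delta_{j_k}^W\big).$$

When $i=0$ we have $q=0$, and terms multiplied by $q$ are omitted.

We make two observations. Given $V$ and $z^V$, the vectors $\Delta_j^V$ are fixed, $j_k$ is uniform on $V^c$, and $A_k$ is a uniformly distributed subset of $V^c$. Given instead $W$ and $z^W$, the vectors $\Delta^W_j$ are fixed, $j_k$ is uniform on $W^c$, and each of $V$ and $A_k$ is a uniformly distributed subset of $W^c$.

By (12) and Jensen's inequality, each of the four vectors in the expression for $a_k$ then has $L^2$ norm at most $v$. Hence

$$\|a_k\|_{L^2}\le2v. \tag{13}$$

The conditional mean $\bar a_k=\mathbf E[a_k\mid\mathcal F_k]$ is much smaller. We write it as

$$\begin{aligned}\bar a_k={}&(1-q)\big(\operatorname{avg}_{V^c}\Delta_j^V-\operatorname{avg}_{A_k}\Delta_j^V\big)\\&+q\big(\operatorname{avg}_{W^c}\Delta_j^W-\operatorname{avg}_{A_k}\Delta_j^W\big)+q\big(\operatorname{avg}_{V}\Delta_j^W-\operatorname{avg}_{W^c}\Delta_j^W\big).\end{aligned}$$

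Apply Lemma 2 to the first difference conditionally on $(V,z^V)$, and to the other two conditionally on $(W,z^W)$. Since $|A_k|\ge m/2$, $|V|=qm$ and $q\le1/4$, we obtain

$$\|\bar a_k\|_{L^2}\le(1-q)v\sqrt{\frac2m}+qv\sqrt{\frac2m}+v\sqrt{\frac qm}\le\frac{2v}{\sqrt m}. \tag{14}$$

Now let $e_k=p_k-z^*$. From (9),

$$\|e_{k+1}\|^2\le\|e_k\|^2-2\beta\phi_{j_k}(p_k)-2\beta a_k'e_k+2\beta^2\|d_k\|^2+2\beta^2\|a_k\|^2 .$$

We have $\mathbf E[a_k'e_k]=\mathbf E[\bar a_k'e_k]$. Moreover, by (6) and $\beta\le1/(4\ell)$,

$$2\beta\|d_k\|^2\le\tfrac12\phi_{j_k}(p_k),\qquad 2|\bar a_k'e_k|\le\tfrac12\phi_{j_k}(p_k)+2\|\bar a_k\|^2 .$$

Taking expectations and using (13) and (14), we get

$$\mathbf E\|e_{k+1}\|^2\le\mathbf E\|e_k\|^2-\beta\,\mathbf E\big[\phi_{j_k}(p_k)\big]+8\beta\Big(\beta+\frac1m\Big)\ell\Phi_i .$$

We add over $k$, and use (11) and $\mathbf E\|e_1\|^2\le\Phi_i$. This yields

$$\Phi_{i+1}\le\Big(\frac1{\beta t}+8\ell\beta+\frac{8\ell}m\Big)\Phi_i\le\Big(\frac12+\frac14+\frac14\Big)2^{-r}\Phi_i .$$

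■

The work and the required sample length grow as $2^{O(r)}$, while the error decreases as $2^{-r^2}$. This is the source of the square root in (3).

### 3.2 Reuse of the Permutation

A *master algorithm* is a deterministic procedure that makes a sequence of *requests*. Each request consists of a family $g_1,\dots,g_m$ and a starting point $z_0$, and is answered with a vector $\hat z$. A request may depend in any measurable way on the problem data and the earlier answers, but has no other dependence on $\pi$. We say that an answer is *$\theta$-accurate* if

$$\|\hat z-z^*\|\le\theta\|z_0-z^*\|. \tag{15}$$

**Proposition 2 (Solution of an Adaptive Sequence of Equations)** *Let Assumption 1 hold. Given $\overline T\ge1$ and $\theta,\delta\in(0,1)$, let*

$$r=\Bigg\lceil\sqrt{2\log_2\frac{nm^2\overline T}{\theta\delta}}\,\Bigg\rceil,\qquad b=\max\Big\{1,\frac m{780\cdot8^r}\Big\}. \tag{16}$$

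*Consider a master algorithm that always makes at most $\overline T$ requests, each with a $6b$-conditioned family. The requests can be answered with $O(2^r)$ cycles each and $O(r)$ stored vectors, so that with probability at least $1-\delta$ all answers are $\theta$-accurate.*

*Proof.* Let $\ell=6b$. Suppose first that $m<780\cdot8^r$, so that $\ell=6$. By (6), the iteration $z\mapsto z-g(z)/6$ multiplies $\|z-z^*\|^2$ by at most $5/6$, and it takes one cycle. We reach (15) deterministically in $\lceil12\ln(1/\theta)\rceil=O(r^2)=O(2^r)$ cycles.

Otherwise, (10) holds. To answer the $k$th request, we compute $g(z_0)$ in one cycle. If it is zero, we return $z_0$. If not, we compute $Z$ as in Prop. 1 with new auxiliary random numbers, and return

$$\hat z=Q_{h,\xi_k}(Z),\qquad h=\frac{\theta\|g(z_0)\|}{\ell\sqrt n}.$$

Here $\xi_1,\xi_2,\dots$ are independent and uniform on $[0,1]^n$.

Consider also an *ideal run* of the master algorithm. It uses the same shifts $\xi_k$, but its answers are $Q_{h,\xi_k}(z^*)$, or $z_0$ when $g(z_0)=0$. By Lemma 3 and (7), all ideal answers are $\theta$-accurate. The $k$th ideal request is a function of $\xi_1,\dots,\xi_{k-1}$ alone. It is therefore independent of $\pi$, of $\xi_k$, and of the auxiliary numbers for the $k$th request.

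Let $E_k$ be the event that our procedure, applied to the $k$th ideal request, does not return the ideal answer. Condition on that request. We may assume that $z_0\ne z^*$. Lemma 3, Prop. 1 and (7) bound the conditional probability of $E_k$ by

$$\frac{\sqrt n}h\,\mathbf E\|Z-z^*\|\le\frac{n\ell}{\theta\|z_0-z^*\|}\sqrt\ell\,2^{-r^2/2}\|z_0-z^*\|\le\frac{nm^2}\theta2^{-r^2/2}\le\frac\delta{\overline T}.$$

With probability at least $1-\delta$, none of the $E_k$ occurs. In that case, by induction on $k$, the actual and ideal runs have the same requests and the same answers. ■

We will use Prop. 2 in the following way. Suppose that a master algorithm makes $O(H+K/\sqrt b)$ requests, where $1\le H\le1+K$. Suppose also that it uses $O(1)$ further cycles per request and needs $1/\theta=O(m(1+K))$. Since $b\ge1$, we can fix $\overline T=O(1+K)$ and $\theta$ first, and then define $r$ and $b$ by (16). We have $m/(780\cdot8^r)\le b\le m$, so the total number of cycles is at most

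$$O(2^{5r/2})\Big(H+\frac K{\sqrt m}\Big)\le\omega_K\Big(H+\frac K{\sqrt m}\Big), \tag{17}$$

provided the constant $C$ in (3) is large enough.

### 3.3 Extensions

Only an initial segment of the order has to be random. If the first $m'$ positions form a uniformly distributed list, the preceding proofs apply with $m'$ in place of $m$ in (10) and in the formula for $b$. The bound (17) then holds with $\sqrt{m'}$ in place of $\sqrt m$.

If the components are independent samples from a common distribution, their order of arrival is uniform given the unordered sample. The results then apply to the sampled problem without any shuffling.

## 4 Convergence Rate of the Cyclic Algorithms

### 4.1 Monotone Variational Inequalities

We take the proximal method of multipliers [Roc76] as the master algorithm. With $b$ as in (16), let

$$M=L+\frac\Lambda R,\qquad\gamma=\frac{\sqrt b}M,\qquad\alpha=\frac\gamma b .$$

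The state is $u_k=(x_k,\mu_{1,k},\dots,\mu_{m,k})$, with $\mu_{j,0}=0$. At iteration $k$, define

$$y_j(z)=\Pi_j(z+\alpha\mu_{j,k}),\qquad\mu_j(z)=\mu_{j,k}+\frac{z-y_j(z)}\alpha,$$

$$g_j(z)=z-x_k+\gamma\big(f_j(z)+\mu_j(z)\big). \tag{18}$$

We submit this family with starting point $x_k$, and let $x_{k+1}$ be the answer. In one more cycle we set $\mu_{j,k+1}=\mu_j(x_{k+1})$. After $T$ iterations, the output is $\bar x=\frac1T\sum_{k=1}^Tx_k$. An evaluation of $g_j$ takes one evaluation of $f_j$ and one projection onto $X_j$.

**Lemma 4** *Under Assumption 2, the family (18) is $6b$-conditioned.*

*Proof.* Let $w$ be the difference of two arguments. The corresponding difference of $g_j$ is $w+d_1+d_2$, where $d_1$ comes from $\gamma f_j$ and $d_2$ from $\gamma\mu_j$. Since $\gamma L\le\sqrt b$, we have $d_1'w\ge0$ and $\|d_1\|^2\le b\|w\|^2$. Also, $\gamma\mu_j(z)=b(I-\Pi_j)(z+\alpha\mu_{j,k})$ and $I-\Pi_j$ is firmly nonexpansive, so $\|d_2\|^2\le b\,d_2'w$. Thus

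$$(w+d_1+d_2)'w\ge\|w\|^2+d_2'w\ge\|w\|^2,$$

and

$$\|w+d_1+d_2\|^2\le3\big((1+b)\|w\|^2+b\,d_2'w\big)\le6b\big(\|w\|^2+d_2'w\big).$$

■

**Lemma 5** *Let Assumptions 2 and 3 hold, and suppose that all $T$ answers are $\theta$-accurate, with $\theta\le1/(50mT)$. Then*

$$F(y)'(\bar x-y)+2\Lambda D(\bar x)\le\frac{4MR^2}{\sqrt b\,T},\qquad\forall\,y\in X\ \text{ with }\|y-x_0\|\le R. \tag{19}$$

*If in addition $F$ is strongly monotone with constant $\sigma$ and $T\ge27M/(\sigma\sqrt b)$, then $\|\bar x-x^*\|\le R/2$.*

*Proof.* On states we use the norm

$$\|(x,\mu_1,\dots,\mu_m)\|_*^2=\|x\|^2+\gamma\alpha\operatorname{avg}\|\mu_j\|^2,$$

and its inner product $\langle\cdot,\cdot\rangle_*$. Note that $\gamma\alpha\Lambda^2=\Lambda^2/M^2\le R^2$.

Let $z_k$ be the exact solution of the request at iteration $k$. Write $y_{j,k}=y_j(z_k)$, $\tilde\mu_{j,k}=\mu_j(z_k)$ and $\tilde u_k=(z_k,\tilde\mu_{1,k},\dots,\tilde\mu_{m,k})$. Then

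$$x_k-z_k=\gamma\big(F(z_k)+\operatorname{avg}\tilde\mu_{j,k}\big),\qquad\alpha(\mu_{j,k}-\tilde\mu_{j,k})=y_{j,k}-z_k .$$

For $v=(y,\nu_1,\dots,\nu_m)$ with $y\in X$, define

$$\Gamma_k(v)=F(z_k)'(z_k-y)+\operatorname{avg}\nu_j'(z_k-y_{j,k}).$$

Substitution gives

$$\gamma^{-1}\langle u_k-\tilde u_k,\tilde u_k-v\rangle_*=\Gamma_k(v)+\operatorname{avg}\tilde\mu_{j,k}'(y_{j,k}-y).$$

The last term is nonnegative, because $\tilde\mu_{j,k}$ is normal to $X_j$ at $y_{j,k}$. Hence

$$2\gamma\Gamma_k(v)\le\|u_k-v\|_*^2-\|\tilde u_k-v\|_*^2-\|u_k-\tilde u_k\|_*^2. \tag{20}$$

For $u^*=(x^*,\mu_1^*,\dots,\mu_m^*)$, Assumption 3 and monotonicity give

$$\Gamma_k(u^*)\ge\big(F(z_k)-F(x^*)\big)'(z_k-x^*)\ge0. \tag{21}$$

Thus both $\|\tilde u_k-u^*\|_*$ and $\|u_k-\tilde u_k\|_*$ are at most $\|u_k-u^*\|_*$. Since $\mu_j(\cdot)$ is Lipschitz with constant $1/\alpha$, Eq. (15) implies that

$$\|u_{k+1}-\tilde u_k\|_*\le\sqrt{1+b}\;\theta\|x_k-z_k\|\le\frac{\|u_k-u^*\|_*}{25T}.$$

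As $\|u_0-u^*\|_*\le\sqrt2R$, it follows that throughout the run

$$\|u_k-u^*\|_*\le1.5R,\qquad\|u_{k+1}-\tilde u_k\|_*\le\frac{0.06R}T,\qquad\|x_{k+1}-z_k\|\le\frac{0.03R}{mT}. \tag{22}$$

Now assume that $\|y-x_0\|\le R$ and $\operatorname{avg}\|\nu_j\|^2\le4\Lambda^2$. Then $\|u_0-v\|_*^2\le5R^2$ and $\|u_{k+1}-v\|_*\le6R$. Therefore

$$\|u_{k+1}-v\|_*^2-\|\tilde u_k-v\|_*^2\le2\|u_{k+1}-v\|_*\|u_{k+1}-\tilde u_k\|_*\le\frac{R^2}T .$$

Adding (20) over $k$, we obtain

$$\frac1T\sum_{k=0}^{T-1}\Gamma_k(v)\le\frac{3R^2}{\gamma T}=\frac{3MR^2}{\sqrt b\,T}. \tag{23}$$

Let $\bar z$ and $\bar y_j\in X_j$ be the averages of $z_k$ and $y_{j,k}$ over $k$. By monotonicity, the left side of (23) is at least $F(y)'(\bar z-y)+\operatorname{avg}\nu_j'(\bar z-\bar y_j)$. Maximizing over the $\nu_j$ gives

$$F(y)'(\bar z-y)+2\Lambda D(\bar z)\le\frac{3MR^2}{\sqrt b\,T}.$$

As a function of $\bar z$, the left side has Lipschitz constant at most $\|F(y)\|+2\Lambda\le2LR+3\Lambda\le3MR$. By (22), $\|\bar x-\bar z\|\le0.03R/(mT)$. This proves (19).

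In the strongly monotone case, (21) and (23) with $v=u^*$ give

$$\sigma\|\bar z-x^*\|^2\le\frac{3MR^2}{\sqrt b\,T}\le\frac{\sigma R^2}9.$$

Hence $\|\bar x-x^*\|\le R/3+0.03R\le R/2$. ■

**Proposition 3 (Single Shuffle: Monotone VI)** *Let Assumptions 1–3 hold, let $\epsilon>0$, and let $K=(LR^2+\Lambda R)/\epsilon$. In at most $\omega_K(1+K/\sqrt m)$ cycles, one can compute a point $\bar x$ such that, with probability at least $1-\delta$,*

$$\sup_{y\in X,\ \|y-x_0\|\le R}F(y)'(\bar x-y)\le\epsilon,\qquad\Lambda D(\bar x)\le\epsilon .$$

*Proof.* Take $\overline T=\lceil4K\rceil$, $\theta=1/(50m\overline T)$ and $T=\lceil4K/\sqrt b\,\rceil$. The stored multipliers are functions of the data and the earlier answers, so the method is a master algorithm. By Lemma 4, Prop. 2 applies, and (17) bounds the number of cycles.

With probability at least $1-\delta$, Eq. (19) holds with right side at most $\epsilon$. This gives the first inequality. For the second, take $y=x^*$ in (19) and note that

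$$F(x^*)'(\bar x-x^*)\ge-\operatorname{avg}\,(\mu_j^*)'(\bar x-\Pi_j\bar x)\ge-\Lambda D(\bar x).$$

■

### 4.2 Strongly Monotone Variational Inequalities

**Proposition 4 (Single Shuffle: Strongly Monotone VI)** *Let Assumptions 1–3 hold, and let $F$ be strongly monotone with constant $\sigma>0$. For $\epsilon\in(0,R)$, let*

$$H=\lceil\log_2(R/\epsilon)\rceil,\qquad K=\frac{HL}\sigma+\frac\Lambda{\sigma\epsilon}.$$

*In at most $\omega_K(H+K/\sqrt m)$ cycles, one can compute a point that is within $\epsilon$ of $x^*$ with probability at least $1-\delta$.*

*Proof.* Run the preceding method $H$ times. Run $i=0,\dots,H-1$ starts from the previous output, or from $x_0$ if $i=0$, with zero multipliers. It uses the radius $R_i=2^{-i}R$ and makes

$$T_i=\Big\lceil\frac{27(L+\Lambda/R_i)}{\sigma\sqrt b}\Big\rceil$$

iterations. Since $\sum_i1/R_i\le2/\epsilon$ and $L\ge\sigma$, the total number of requests is at most $H+54K/\sqrt b\le55K$.

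Regard all the runs as one master algorithm, with $\overline T=55K$ and $\theta=1/(50m\overline T)$. On the event of Prop. 2, Lemma 5 shows by induction that the output of run $i$ is within $R_i/2$ of $x^*$. The number of cycles is bounded by (17). ■

Under the regularity condition of [WaB15], with $\|F(x^*)\|\le B$, Lemma 1 allows $\Lambda=B\sqrt{m\eta}$. Up to the factor $\omega_K$, the leading term of Prop. 4 is then $m\sqrt\eta\,B/(\sigma\epsilon)$ projections. For comparison, the basic error recursion of [WaB15] for random sampling leads to order $m\eta B^2/(\sigma\epsilon)^2$.

### 4.3 Convex Feasibility and Finite Sum Minimization

We next minimize $\Psi=\operatorname{avg}\psi_j$ over $\Re^n$, where the $\psi_j$ are convex. In parts (a) and (b) below, the components are $f_j=\nabla\psi_j$. No multipliers are stored.

**Proposition 5 (Single Shuffle: Feasibility and Minimization)** *Let Assumption 1 hold. In each case below, the stated conclusion can be attained with probability at least $1-\delta$, in at most $\omega_K(H+K/\sqrt m)$ cycles and with $O(\log\omega_K)$ stored vectors.*

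*(a) Let each $\nabla\psi_j$ be $L$-Lipschitz, and let $H=1$ and $K=\sqrt{LR^2/\epsilon}$. The output satisfies $\Psi(\bar x)\le\Psi(y)+\epsilon$ whenever $\|y-x_0\|\le R$.*

*(b) Let each $\nabla\psi_j$ be $L$-Lipschitz. Assume that $\Psi$ has a nonempty set of minima $X^*$, and that $\Psi(x)-\min\Psi\ge\frac\sigma2\operatorname{dist}^2(x,X^*)$ for all $x$, where $0<\sigma\le L$. Let $\epsilon\in(0,1)$, $H=\lceil\log_2(1/\epsilon)\rceil$ and $K=H\sqrt{L/\sigma}$. The output satisfies $\operatorname{dist}(\bar x,X^*)\le\epsilon\operatorname{dist}(x_0,X^*)$.*

*(c) Let the sets $X_j$ satisfy (5), and let $\epsilon\in(0,1)$, $H=\lceil\log_2(1/\epsilon)\rceil$ and $K=H/\sqrt c$. The output satisfies $\mathrm d(\bar x)\le\epsilon\,\mathrm d(x_0)$.*

*(d) Let each $\psi_j$ be $G$-Lipschitz, and let a visit to $j$ allow three evaluations of its proximal mapping. Let $H=1$ and $K=GR/\epsilon$. The output satisfies the conclusion of (a).*

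*Proof.* We use the accelerated proximal scheme of [MoS13], and include its short analysis. Let

$$\gamma=b/L,\qquad a_k=\gamma k/2,\qquad A_k=\gamma k(k+1)/4,\qquad v_0=x_0 .$$

Then $A_{k+1}=A_k+a_{k+1}$ and $a_{k+1}^2\le\gamma A_{k+1}$. At iteration $k$, set

$$y_k=\frac{A_kx_k+a_{k+1}v_k}{A_{k+1}},\qquad g_j(z)=z-y_k+\gamma\nabla\psi_j(z).$$

Each $g_j$ is the gradient of a function that is strongly convex with constant $1$, and it is $(1+b)$-Lipschitz. The family is therefore $(1+b)$-conditioned, and so $6b$-conditioned. Submit it with starting point $y_k$ and $\theta=1/(3m)$, and let $x_{k+1}$ be the answer. In one more cycle, compute

$$w_k=\nabla\Psi(x_{k+1}),\qquad v_{k+1}=v_k-a_{k+1}w_k .$$

Suppose that all answers are $\theta$-accurate. If $z^*$ solves the request at iteration $k$, then

$$\|x_{k+1}-y_k+\gamma w_k\|\le(1+b)\theta\|y_k-z^*\|\le(1-\theta)\|y_k-z^*\|\le\|x_{k+1}-y_k\|.$$

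Squaring gives $w_k'(x_{k+1}-y_k)\le-\frac\gamma2\|w_k\|^2$. For any $y$, let

$$E_k=A_k\big(\Psi(x_k)-\Psi(y)\big)+\tfrac12\|v_k-y\|^2.$$

By convexity,

$$\begin{aligned}E_{k+1}-E_k&\le A_kw_k'(x_{k+1}-x_k)+a_{k+1}w_k'(x_{k+1}-v_k)+\tfrac12a_{k+1}^2\|w_k\|^2\\&=A_{k+1}w_k'(x_{k+1}-y_k)+\tfrac12a_{k+1}^2\|w_k\|^2\le0 .\end{aligned}$$

It follows that

$$\Psi(x_T)-\Psi(y)\le\frac{2L\|x_0-y\|^2}{bT^2},\qquad\forall\,y\in\Re^n. \tag{24}$$

For (a), take $T=\lceil K\sqrt{2/b}\,\rceil$. For (b), apply (24) with $y$ the point of $X^*$ nearest to the starting point. It shows that $\lceil4\sqrt{L/(\sigma b)}\,\rceil$ iterations halve the distance to $X^*$, and we make $H$ such runs. In both cases there are $O(H+K/\sqrt b)$ requests, so Prop. 2 and (17) apply. The master algorithm itself stores $O(1)$ vectors.

Part (c) is (b) with $\psi_j(x)=\frac12\|x-\Pi_jx\|^2$. Here $\nabla\psi_j=I-\Pi_j$, $L=1$ and $\sigma=c$.

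For (d), replace $\psi_j$ by its Moreau envelope with parameter $\epsilon/G^2$. The envelope lies between $\psi_j-\epsilon/2$ and $\psi_j$. Its gradient is $(G^2/\epsilon)$-Lipschitz and is obtained from one proximal evaluation. Apply (a) with accuracy $\epsilon/2$. ■

## 5 Lower Bounds and Comparison of Sampling Orders

For the minimization problems in Prop. 5(a), (b) and (d), the lower bounds of [WoS16] apply to all randomized algorithms that use gradients and proximal mappings, however they choose their indexes. For sufficiently small $\epsilon$ and sufficiently large dimension, polynomial in the problem parameters, they show that order $m+\sqrt m\,K$ evaluations are needed, up to logarithmic factors. These parts of Prop. 5 are therefore optimal up to subpolynomial factors.

We now compare three access patterns directly for projections. A *linear-span method* starts at $0$, and its queries and output lie in the span of the values it has obtained so far. Our algorithms are not in this class, because of the rounding step, so the following result is a benchmark for the usual methods. Parts (a) and (b) adapt standard chain constructions, as in [WoS16]. Part (c) shows that a random fixed order also has a cost.

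**Proposition 6 (Lower Bounds for Linear-Span Methods)** *Let $m$ be even, let $0<c\le1/(8m)$, and let $N$ be a positive integer. In each case below there are affine sets $X_1,\dots,X_m$ that satisfy (5), with $X=\{x^*\}\ne\{0\}$, for which the output $\bar x$ of every linear-span method obeys the stated bound.*

*(a) After $mN$ projections with arbitrary indexes,*

$$\|\bar x-x^*\|\ge\tfrac12e^{-6N\sqrt{mc}}\|x^*\|.$$

*(b) After $N$ cycles in a given order, on which the sets may depend,*

$$\|\bar x-x^*\|\ge\tfrac12e^{-8N\sqrt c}\|x^*\|.$$

*(c) For any integer $1\le s\le m/2$, one family of sets, in dimension at most $4^s(mN+c^{-1/2})$, gives for every fixed order, after $N$ cycles,*

$$\|\bar x-x^*\|\ge2^{-s-1}e^{-6N\sqrt{mc/s}}\|x^*\|.$$

*Proof.* Given $s$, let $\rho=1-\sqrt{2mc/s}\ge1/2$ and $d=mN+\lceil1/(1-\rho)\rceil$. In $\Re^d$, consider the equations

$$x_1=1,\qquad x_l=\rho x_{l-1},\quad l=2,\dots,d .$$

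Let $Y$ and $Y'$ be the affine sets defined by the odd-numbered and even-numbered equations. Their only common point is $(1,\rho,\dots,\rho^{d-1})$. Within each set, the equations involve disjoint coordinates. So if $e$ is the difference between $x$ and the common point,

$$\operatorname{dist}^2(x,Y)+\operatorname{dist}^2(x,Y')\ge\tfrac12\Big(e_1^2+\sum_{l\ge2}(e_l-\rho e_{l-1})^2\Big)\ge\tfrac12(1-\rho)^2\|e\|^2 .$$

Take a collection of ordered pairs $(P,P')$ of disjoint index sets of size $s$, and give each pair its own block $\Re^d$. On this block, $X_j$ imposes $Y$ if $j\in P$, imposes $Y'$ if $j\in P'$, and imposes nothing otherwise. Then (5) holds with constant $s(1-\rho)^2/(2m)=c$.

Suppose that all values obtained so far vanish beyond coordinate $i$ of a block. A projection can increase $i$ by at most one, and only if it involves equation $i+1$. For $i\le mN$, the relative squared error of the output on this block is at least

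$$\frac{\rho^{2i}-\rho^{2d}}{1-\rho^{2d}}\ge\tfrac12\rho^{2i}\ge\tfrac12e^{-4i(1-\rho)}. \tag{25}$$

For (a), take $s=1$ and $m/2$ disjoint pairs. Each projection affects one block, so the average of $i$ over the blocks is at most $2N$. Apply Jensen's inequality to (25).

For (b), take $s=m/2$ and the single pair formed by the two halves of the given order. Consecutive equations belong to different sets among $Y$ and $Y'$. Hence $i$ increases by at most two per cycle, and (25) applies with $i=2N$.

For (c), take all pairs $(P,P')$ that partition $\{1,\dots,2s\}$ into equal parts. There are at most $4^s$ of them. For every order, there is a pair in which all of $P$ precedes all of $P'$. Its block has $i\le2N$ and carries at least a fraction $4^{-s}$ of $\|x^*\|^2$. ■

Parts (a) and (b) show that the rate in Prop. 5(c) is, up to $\omega_K$, the best possible for linear-span methods with unrestricted sampling, and that a worst-case order loses a factor of order $\sqrt m$.

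The same comparison holds for the VI bounds. Take $f_j(x)=\sigma x$, whose values do not enlarge the span, and let $R=\|x^*\|$ and $\Lambda=\sigma R/\sqrt c$. Choose $\epsilon=R/4$ in Prop. 4, or $\epsilon=\sigma R^2/4$ in Prop. 3. Either conclusion forces $\|\bar x-x^*\|\le R/4$, and in both cases $K$ is of order $c^{-1/2}$. Linear-span methods thus need order $\sqrt m\,K$ projections with arbitrary indexes, and order $K$ cycles in the worst order.

In (c), take $s=\lfloor\log_2m\rfloor$. For relative accuracy $\epsilon\le(2m)^{-2}$, every fixed order requires at least

$$\frac1{12}\sqrt{\frac{s}{mc}}\,\ln\frac1\epsilon$$

cycles. With independent sampling, the method of [All17] applied to $\frac12D^2$ needs only the work of $O\big((mc)^{-1/2}\log(1/(c\epsilon))\big)$ cycles. Among linear-span methods, never reshuffling therefore costs at least a factor of order $\sqrt{\log m}$ at high accuracy.

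## 6 Concluding Remarks

For the problem classes considered here, the polynomial advantage of independent sampling over cyclic sampling can be recovered from one random permutation. Cross-fitting solves a proximal subproblem accurately enough that its rounded solution does not depend on the order, and the order can then be used again. This applies without strong monotonicity, and to general closed convex constraint sets whenever multipliers exist.

The exact cost of a fixed order remains open. Our upper bound loses the factor $\omega_K$, while our lower bound gives only a square root of a logarithm and is restricted to linear-span methods. The dimension enters the upper bound only through rounding, and we do not know whether it can be removed. The analysis also does not cover nonmonotone components with a monotone average, or nonsmooth components available only through subgradients.
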